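# Reflection of Truth for Polymorphic DHOL: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymorphic dependently typed higher-order logic (PDHOL) is automated by a translation to polymorphic HOL (PHOL). The main theorem of Ranalter, Kaliszyk and Rabe says that this translation reflects provability. That statement is false: a consistent theory with one axiom has an inconsistent translation. We give a short proof of two corrected statements. For theories without type parameters, their translation reflects provability into PDHOL with unique choice. Unique choice can be dropped for a class that includes first-order problems with induction axioms. For arbitrary theories, reflection into PDHOL with unique choice holds for a modified translation that passes types as codes. The proof reads HOL base types as DHOL power types and uses one logical relation.

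## 1 Introduction

**Setting.** DHOL [2] extends higher-order logic with dependent function types and base types that take term arguments. PDHOL [1] adds rank-1 polymorphism. Both are automated by erasing the term arguments of types and recording each type as a partial equivalence relation (PER). A prover built this way relies on *reflection of truth*, which is Theorem 2 of [1]:

> **(R)** If $T$ is a well-formed theory, $\Gamma\vdash_T F:o$, and $\overline\Gamma\vdash_{\overline T}\overline F$, then $\Gamma\vdash_T F$.

The argument in [1] adapts that of [2], and I know of no other. It labels the terms of a HOL derivation with dependent types, normalizes them, replaces ill-typed subterms, repairs every inference, and finally lifts the result to DHOL.

**Outline and Contribution.** This paper does not prove (R) at full strength, because (R) is false. After fixing the calculus in Sections 2 and 3, we show the following.

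- Section 4 refutes (R) in three ways (Theorem 1). It then states (R) for theories without type parameters, with unique choice added to PDHOL. For *relational* problems over such theories, nothing has to be added (Theorem 2).
- Section 5 changes the translation of type parameters. The new translation preserves provability, and for all theories it reflects provability into PDHOL with unique choice (Theorems 3 and 4). With choice in both logics, the correspondence is exact.

The simplification is that the HOL derivation is never repaired. Substituting DHOL types and terms for its symbols already makes it a DHOL derivation. Two structural inductions then show that its axioms are provable and that its conclusion is equivalent to $F$. Appendices B.1 and B.2 contain the whole proof of Theorem 2. No result about the translation is taken from [1] or [2].

## 2 Syntax

We use the language for which (R) is stated.

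$$
\begin{aligned}
T&::=\ .\mid T,\,a:\Pi_{\vec\alpha}\Pi_{\vec x:\vec B}\,\mathsf{type}\mid T,\,c:\Pi_{\vec\alpha}A\mid T,\,\triangleright\Pi_{\vec\alpha}\Phi\\
\Gamma&::=\ \circ\mid\Gamma,\alpha:\mathsf{type}\mid\Gamma,x:A\mid\Gamma,\triangleright\Phi\\
A,B&::=\ a\,\vec A\,\vec t\mid\alpha\mid\Pi_{x:A}B\mid o\\
t,u,\Phi&::=\ c\,\vec A\mid x\mid\lambda_{x:A}t\mid t\,u\mid t\Rightarrow u\mid t=_Au
\end{aligned}
$$

The sign $\triangleright$ marks axioms and assumptions. The other connectives are abbreviations. We take $\top$ to be $(\lambda_{x:o}x)=(\lambda_{x:o}x)$, $\forall x{:}A.\,\Phi$ to be $(\lambda_{x:A}\Phi)=(\lambda_{x:A}\top)$, $\bot$ to be $\forall x{:}o.\,x$, and $\neg\Phi$ to be $\Phi\Rightarrow\bot$.

In $\Phi\Rightarrow\Psi$ and $\Phi\wedge\Psi$, the typing of $\Psi$ may assume $\Phi$. An equation between dependently typed tuples is therefore well-formed as a left-to-right conjunction.

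The types $a\,\vec A\,\vec t$ and $\alpha$ are *atomic*. Types $\Pi_{\vec x:\vec A}\,o$, including $o$ itself, are *predicate types*. A theory is *monomorphic* if none of its declarations binds a type variable. Contexts over such a theory may still declare type variables.

## 3 Inference System

We use the rules of [1]. The routine ones omitted there are displayed in [3, Fig. 2].

- **Typing.** Symbols and variables are looked up, with their parameters instantiated. The rules for $\Pi$, $\lambda$, application, $=$ and dependent $\Rightarrow$ are the expected ones. A term of type $A$ also has every type $B\equiv A$.
- **Type equality.** The judgment $A\equiv B$ is the structural congruence that compares term arguments by provable equality.
- **Validity.** Assumptions and instances of axioms hold. Equality is an equivalence, and a congruence for $\lambda$ and for application to terms and types. It satisfies $\beta$ and $\eta$. Implication has its introduction and elimination rules. Equal formulas are interderivable, and Boolean and propositional extensionality hold.

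As usual, the premises of a rule include the well-formedness of the expressions in it. We freely use weakening, substitution, replacement of equals, and classical natural deduction.

PHOL is the fragment in which type symbols have no term parameters. Following [1, Section 7], PHOL types are non-empty, while PDHOL types may be empty. Thus PHOL may discharge an unused variable.

Neither logic has choice built in. The scheme of *choice* is

$$(\forall x{:}A.\,\exists y{:}B.\,\Phi)\Rightarrow\exists f{:}\Pi_{x:A}B.\ \forall x{:}A.\,\Phi[f\,x/y],\tag{AC}$$

where $B$ may depend on $x$. *Unique choice* (UC) is the weaker scheme with $\exists!y$ in the premise.

## 4 Translating PDHOL to PHOL

**Formal Definition.** The translation of [1] assigns to each type $A$ an erasure $\overline A$ and a relation $A^*$ on it.

| $A$ | $\overline A$ | $A^*\,u\,v$ |
|---|---|---|
| $o$ | $o$ | $u=v$ |
| $\alpha$ | $\alpha$ | $\alpha^*\,u\,v$ |
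| $a\,\vec A\,\vec t$ | $a\,\overline{\vec A}$ | $a^*\,\overline{\vec A}\,\vec A^*\,\overline{\vec t}\ u\,v$ |
| $\Pi_{x:A}B$ | $\overline A\to\overline B$ | $\forall x,y.\ A^*x\,y\Rightarrow B^*(u\,x)(v\,y)$ |

On terms, $\overline{c\,\vec A}=c\,\overline{\vec A}\,\vec A^*$ and $\overline{t=_Au}=A^*\,\overline t\,\overline u$. The other cases are homomorphic.

In contexts, a type variable $\alpha$ becomes $\alpha$, a relation $\alpha^*$, and the assumption $\mathrm{PER}(\alpha^*)$. A declaration $x:A$ becomes $x:\overline A,\ \triangleright A^*x\,x$, and $\triangleright\Phi$ becomes $\triangleright\overline\Phi$.

A theory declaration with parameters $\Delta$ contributes its translated symbols and one axiom. This axiom is quantified over the variables of $\overline\Delta$ and guarded by the assumptions of $\overline\Delta$. For a type symbol, a constant of type $A$, and an axiom $\Phi$, it is respectively

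$$\mathrm{PER}(a^*\vec\alpha\,\vec\alpha^*\vec x),\qquad A^*(c\,\vec\alpha\,\vec\alpha^*)(c\,\vec\alpha\,\vec\alpha^*),\qquad\overline\Phi.$$

**Properties of the Translation.**

**Theorem 1 (Failure of Reflection).** *(R) fails*

1. *for a theory consisting of one polymorphic axiom;*
2. *for a theory with one polymorphic constant and no axioms;*
3. *for a monomorphic theory.*

*The first two failures persist when AC is added to PDHOL. Only the third uses the non-emptiness of PHOL types.*

*Proof.* (1) Let $T$ be $\triangleright\Pi_\alpha\,\neg\forall x,y{:}\alpha.\ x=_\alpha y$, and let $F$ be $\bot$. Instantiate the translated axiom with $\alpha:=o$ and the PER $\alpha^*:=\lambda x,y.\top$. The translation of $\forall x,y{:}\alpha.\,x=y$ is then provable, so PHOL proves $\overline\bot$.

But $T$ is consistent. Interpret $o$ as $\{0,1\}$ and function types as full function spaces. Let type variables range over finite sets with at least two elements. Every type then denotes such a set, so every instance of the axiom is true.

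(2) Let $T$ declare $a:\Pi_{z:o}\mathsf{type}$ and $c:\Pi_\alpha\,o$. Put $A_z:=a\,z\to a\,\bot\to o$ and

$$F:=(\forall x{:}a\,\bot.\ \bot)\Rightarrow c\,A_\top=_oc\,A_\bot.$$

The translated premise says that $(a\,\bot)^*$ is empty. Hence $A_\top^*$ and $A_\bot^*$ are both the total relation on $a\to a\to o$. They are equal by extensionality, so PHOL proves $\overline F$.

In the full set-theoretic interpretation, take $a\,\top=\{0\}$ and $a\,\bot=\emptyset$. Then $A_\top$ and $A_\bot$ denote the different sets $\{\{(0,\emptyset)\}\}$ and $\{\emptyset\}$. If $c$ is true of only one of them, $F$ is false. Both this model and the previous one satisfy AC.

(3) Let $T$ declare types $a,b$ and the axiom $\forall x{:}a.\,\bot$. Let $F$ be $\exists f{:}a\to b.\,\top$. In PHOL, $a^*$ is empty, so $(a\to b)^*$ is total. The type $a\to b$ is non-empty, so $\overline F$ is provable.

For a countermodel, read types as propositional formulas in the atoms $a,b$, with $o$ as truth. Put $D_A=\emptyset$ if $A$ is not a tautology. Otherwise put $D_o=\{0,1\}$, and let $D_{A\to B}$ be the set of all functions $D_A\to D_B$.

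A term whose free variables have tautologous types has a tautologous type. So every $\lambda$-term has its usual value under every assignment, and all rules are sound. The axiom holds, but $D_{a\to b}=\emptyset$. ∎

Case (1) also shows where the argument of [1] breaks. PHOL can instantiate an axiom with a PER that comes from no PDHOL type, and such a step cannot be lifted.

For the positive result, define the *relational* types inductively: they are the atomic types and the types $\Pi_{\vec x:\vec A}\,o$ with all $A_i$ relational. A problem $(T,\Gamma,F)$ is *relational* if

- every equality in it, after unfolding abbreviations, is at a relational type, and
- every constant of $T$ and term variable of $\Gamma$ has a type $\Pi_{\vec x:\vec A}B$ with $\vec A$ and $B$ relational.

This allows function symbols and quantification over individuals and predicates, hence induction axioms.

**Theorem 2 (Reflection of Truth, Monomorphic Theories).** *Let $T$ be well-formed and monomorphic. If $\Gamma\vdash_TF:o$ and $\overline\Gamma\vdash_{\overline T}\overline F$, then $\Gamma\vdash_TF$ in PDHOL with UC. If $(T,\Gamma,F)$ is relational, UC is not needed.*

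Taking $F$ to be $s=_At$ gives the corresponding statement for $A^*\,\overline s\,\overline t$.

To see the idea, consider vectors $\mathsf{vec}:\Pi_{n:\mathsf{nat}}\mathsf{type}$. We read the erased type $\mathsf{vec}$ as $\Pi_{n:\mathsf{nat}}\,\mathsf{vec}\,n\to o$, the type of sets of vectors of arbitrary lengths. Each vector is represented by its singleton. A HOL term that mixes up lengths still denotes some set, so it needs no repair. The proof is in Appendix B.

## 5 Type Codes

Cases (1) and (2) show that a PER cannot stand in for a type argument. Some PERs come from no type, and some come from several. We therefore pass a *code* of the type instead.

Add to PHOL a fresh unary type operator $U$ and the following constants. Their type arguments are left implicit.

$$
\begin{aligned}
&\mathsf{ok}:U\alpha\to o&&\mathsf{per}:U\alpha\to\alpha\to\alpha\to o\\
&\mathsf{bool}:Uo&&\mathsf{pi}:U\alpha\to(\alpha\to U\beta)\to U(\alpha\to\beta)
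\end{aligned}
$$

Their axioms, universally closed, are:

- **(C1)** $\mathsf{ok}\,u\Rightarrow\mathrm{PER}(\mathsf{per}\,u)$.
- **(C2)** $\mathsf{ok}\,\mathsf{bool}$, and $\mathsf{per}\,\mathsf{bool}$ is equality.
- **(C3)** If $\mathsf{ok}\,u$ and $\forall x,y.\ \mathsf{per}\,u\,x\,y\Rightarrow\mathsf{ok}(v\,x)\wedge v\,x=w\,y$, then $\mathsf{ok}(\mathsf{pi}\,u\,v)$, $\ \mathsf{pi}\,u\,v=\mathsf{pi}\,u\,w$, and
$$\mathsf{per}(\mathsf{pi}\,u\,v)=\lambda f,g.\ \forall x,y.\ \mathsf{per}\,u\,x\,y\Rightarrow\mathsf{per}\,(v\,x)\,(f\,x)\,(g\,y).$$

The *coded translation* $\widetilde{\ \cdot\ }$ erases types as before and gives each type a code $\ulcorner A\urcorner:U\overline A$:

$$\ulcorner o\urcorner=\mathsf{bool},\quad\ulcorner\alpha\urcorner=\alpha^\#,\quad\ulcorner a\,\vec A\,\vec t\,\urcorner=a^\#\ulcorner\vec A\urcorner\,\widetilde{\vec t},\quad\ulcorner\Pi_{x:A}B\urcorner=\mathsf{pi}\,\ulcorner A\urcorner\,(\lambda x.\ulcorner B\urcorner).$$

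Write $\sim_A$ for $\mathsf{per}\,\ulcorner A\urcorner$. Terms and contexts are translated as in Section 4, with $\sim_A$ in place of $A^*$ and with two further changes. The term $c\,\vec A$ becomes $c\,\ulcorner\vec A\urcorner$, and a type variable becomes $\alpha,\ \alpha^\#:U\alpha,\ \triangleright\mathsf{ok}\,\alpha^\#$.

The theory $\widetilde T$ contains (C1)–(C3) and the following axioms. Each is universally closed and guarded by $\mathsf{ok}\,\alpha_i^\#$ for all $i$.

| Declaration | Axiom |
|---|---|
| $a:\Pi_{\vec\alpha}\Pi_{\vec x:\vec B}\mathsf{type}$ | **(Ca)** $\ \bigwedge_ix_i\sim_{B_i}y_i\Rightarrow\mathsf{ok}(a^\#\vec\alpha^\#\vec x)\wedge a^\#\vec\alpha^\#\vec x=a^\#\vec\alpha^\#\vec y$ |
| $c:\Pi_{\vec\alpha}A$ | $c\,\vec\alpha^\#\sim_Ac\,\vec\alpha^\#$ |
| $\triangleright\Pi_{\vec\alpha}\Phi$ | $\widetilde\Phi$ |

**Theorem 3 (Preservation).** *If $\Gamma\vdash_TF$, then $\widetilde\Gamma\vdash_{\widetilde T}\widetilde F$. This remains true when AC is added to both logics.*

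**Theorem 4 (Reflection of Truth, Coded Translation).** *Let $T$ be any well-formed theory. If $\Gamma\vdash_TF:o$ and $\widetilde\Gamma\vdash_{\widetilde T}\widetilde F$, then $\Gamma\vdash_TF$ in PDHOL with UC. This remains true when AC is added to both logics.*

The proofs are in Appendices A and B.3. Since AC implies UC, the two theorems give the following.

**Corollary 5.** *With AC in both logics, a well-typed formula is provable in PDHOL if and only if its coded translation is provable in PHOL.*

## 6 Conclusion and Related Work

**Summary.** Reflection fails for the translation of [1], although the counterexamples do not refute any of its individual case studies. With unique choice, reflection holds for that translation on monomorphic theories, and for the coded translation on all theories.

**Related Work.** The calculus and the PER translation are from [1, 2]. Rothgang and Rabe [3] extend DHOL with refinements and quotients, and choice operators for DHOL are studied in [4]. A model theory of DHOL by Rabe is cited in [1]; I have not been able to consult it. Popescu and Traytel [5] determine a large fragment of HOL whose theorems can be relativized from types to PERs. Theorem 1(1) exploits such a relativization where it is not justified.

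The tools used here are classical. The relation $\Vdash$ below is a dependent, internalized form of Friedman's partial surjective homomorphisms [6]. Embedding a type in its power type by singletons is standard in topos theory [7], as is defining descriptions at predicate types by unions. The codes follow Tarski-style universes [8] and the encoding of type arguments as terms [9]. The generic types of Appendix B.3 resemble the local universes of Lumsdaine and Warren [10].

**Future Work.** Theorem 1(3) shows that UC cannot simply be deleted from Theorem 2. I have not determined whether a weaker principle suffices, or whether one is needed when PHOL also admits empty types. The dependent type variables and subtype definitions of [1] are not treated here, and the coded translation has not been tested with provers.

## A Preservation

Appendix B does not depend on this appendix.

*Proof of Theorem 3.* By direct induction, the coded translation is simply well-typed and commutes with substitution.

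For a context $\Xi$, extend $\widetilde\Xi$ by a variable $x'$ and the assumption $x\sim_Ax'$ for each $x:A$ in $\Xi$. Let $E'$ be $E$ with these variables primed. By induction on derivations, we show that the extended context proves:

| | Judgment in $\Xi$ | PHOL statement |
|---|---|---|
| (1) | $A:\mathsf{type}$ | $\mathsf{ok}\ulcorner A\urcorner$ and $\ulcorner A\urcorner=\ulcorner A\urcorner'$ |
| (2) | $t:A$ | $\widetilde t\sim_A\widetilde t'$ |
| (3) | $A\equiv B$ | $\ulcorner A\urcorner=\ulcorner B\urcorner$ |
| (4) | $\Phi$ | $\widetilde\Phi$ |

For function types we include in (1) the equivalence

$$f\sim_{\Pi_{x:A}B}g\iff\forall x,x'.\ x\sim_Ax'\Rightarrow f\,x\sim_Bg\,x'.\tag{†}$$

Any prime can be removed by substituting $x$ for $x'$, so (4) implies the theorem. By (1) and (C1), each $\sim_A$ is a PER.

*Types.* Type variables, $o$ and type symbols follow from their assumption, (C2) and (Ca), respectively. For $\Pi_{x:A}B$, the induction hypotheses are the premises of (C3) with $v=\lambda x.\ulcorner B\urcorner$ and $w=\lambda x'.\ulcorner B\urcorner'$.

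*Terms.* Variables follow from their assumption, and constants from their axiom and (1). Abstraction and application follow from (†), and conversion from (3). The translation of $t=_Au$ is equivalent to its primed copy by (1), (2) and the PER laws. For an implication, the two antecedents are equal, and under them so are the two consequents.

*Type equality.* The cases $o$ and $\alpha$ are trivial, and type symbols use (Ca). For $\Pi_{x:A}B\equiv\Pi_{x:A_1}B_1$, the assumption $x\sim_Ax'$ gives $\ulcorner B\urcorner=\ulcorner B_1\urcorner=\ulcorner B_1\urcorner[x'/x]$ by (3) and (1). So (C3) applies.

*Validity.* Lookup uses the translated assumption or axiom, whose guards hold by (1). Symmetry and transitivity are the PER laws. In reflexivity, $\beta$, $\eta$ and congruence for type arguments, the two sides have equal translations, so (2) applies.

Congruence for application is (†). Congruence for $\lambda$ follows from (†) and $\widetilde t\sim_B\widetilde u\sim_B\widetilde u[x'/x]$. The rules for implication and Booleans translate to themselves, because $\sim_o$ is equality and (†) gives $\widetilde\top=\top$ and $\widetilde\bot=\bot$.

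*Choice.* By (†), a quantifier over $A$ translates to one guarded by $x\sim_Ax$. AC and non-emptiness give a choice function $\varepsilon:(\overline B\to o)\to\overline B$. Put $f\,x:=\varepsilon(\lambda y.\ y\sim_By\wedge\widetilde\Phi)$.

If $x\sim_Ax'$, the predicates at $x$ and $x'$ coincide by (1) and (2). They are non-empty by the translated premise of AC. Hence $f\,x\sim_Bf\,x'$ and $\widetilde\Phi[f\,x/y]$, as required. ∎

## B Reflection

Move $\Gamma$ into $T$, so that its type variables become nullary type symbols, its term variables constants, and its assumptions axioms. This affects neither derivability nor either translation. The contexts that then occur in a derivation of a formula contain no type variables. The reasoning below takes place inside PDHOL with UC, apart from the inductions on syntax.

### B.1 Representing elements by predicates

Assume for now that $T$ is monomorphic. Assign to each simple type $\tau$ a closed predicate type:

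$$o^\flat=o,\qquad(\sigma\to\tau)^\flat=\sigma^\flat\to\tau^\flat,\qquad a^\flat=\Pi_{\vec x:\vec B}\ a\,\vec x\to o\quad\text{for }a:\Pi_{\vec x:\vec B}\mathsf{type}.$$

Write $\hat A$ for $\overline A^{\,\flat}$. Every predicate type is inhabited by $\lambda\vec z.\bot$ and has unions

$$\textstyle\bigcup\{t\mid\vec y.\ \Phi\}:=\lambda\vec z.\ \exists\vec y.\ \Phi\wedge t\,\vec z.$$

If $\vec s$ is the only solution $\vec y$ of $\Phi$, this union equals $t[\vec s/\vec y]$ by extensionality.

For $x:a\,\vec t$, define the singleton $\{\vec t,x\}:=\lambda\vec y,z.\ \vec y=\vec t\wedge z=x$ of type $a^\flat$. For $p:\hat A$ and $x:A$, define the formula $p\Vdash_Ax$, read "$p$ represents $x$", by

$$
\begin{aligned}
p\Vdash_ox\ &:=\ p=x,\\
p\Vdash_{a\,\vec t}x\ &:=\ p=\{\vec t,x\},\\
g\Vdash_{\Pi_{x:A}B}f\ &:=\ \forall x{:}A.\,\forall p{:}\hat A.\ \ p\Vdash_Ax\Rightarrow g\,p\Vdash_Bf\,x.
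\end{aligned}
$$

This definition commutes with substitution. By induction on type equality, equal types have the same relation $\Vdash$. Finally, put

$$p\approx_Aq\ :=\ \exists x{:}A.\ p\Vdash_Ax\wedge q\Vdash_Ax.$$

**Lemma 1.** *The following hold for all well-formed types.*

- *(a) There is a term $\iota_A:A\to\hat A$ with $\iota_Ax\Vdash_Ax$ for all $x$.*
- *(b) If $p\Vdash_Ax$ and $p\Vdash_Ay$, then $x=y$.*
- *(c) $g\approx_{\Pi_{x:A}B}h$ holds if and only if $g\,p\approx_Bh\,q$ for all $x:A$ and all $p,q$ representing $x$.*

*Only the "if" direction of (c) uses UC, and it does not when $B$ is a predicate type.*

*Proof.* We prove (a) and (b) together by induction on the type. For $o$, take the identity. For $a\,\vec t$, take $\iota\,x=\{\vec t,x\}$; applying both sides of $\{\vec t,x\}=\{\vec t,y\}$ to $\vec t,x$ gives (b). For $\Pi_{x:A}B$, put

$$\textstyle\iota\,f:=\lambda p.\ \bigcup\{\iota_B(f\,x)\mid x.\ p\Vdash_Ax\}.$$

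If $p\Vdash x$, then $x$ is the only solution by (b) for $A$. So $\iota\,f\,p=\iota_B(f\,x)$, which represents $f\,x$. If $g$ represents both $f$ and $f'$, then $g(\iota_Ax)$ represents both $f\,x$ and $f'x$. So $f=f'$ by (b) for $B$ and extensionality.

By (b), anything $\approx$-related to a representative of $x$ also represents $x$. In particular, $\approx_A$ is a PER.

For "only if" in (c), let $g$ and $h$ represent $f$. Then $g\,p$ and $h\,q$ represent $f\,x$.

For "if", the case $p=q=\iota x$ shows that $g(\iota x)$ represents some $y:B$, which is unique by (b). UC gives $f$ with $g(\iota x)\Vdash f\,x$ for all $x$. When $B$ is a predicate type, define $f\,x:=\bigcup\{y\mid y.\ g(\iota x)\Vdash y\}$ instead. Now let $p\Vdash x$. The hypothesis gives $g(\iota x)\approx h\,p$ and $g\,p\approx h\,p$. So $h\,p$ and $g\,p$ represent $f\,x$, and therefore $g$ and $h$ represent $f$. ∎

### B.2 Reading a HOL derivation in DHOL

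Extend $\flat$ homomorphically to PHOL terms. A variable $x:\tau$ goes to a fresh variable $\hat x:\tau^\flat$. A constant $c:A$ of $T$ and a relation symbol $a^*$ go to

$$c^\flat:=\iota_A\,c,\qquad(a^*)^\flat:=\lambda\vec p,q,r.\ \exists\vec x.\ \vec p\Vdash\vec x\wedge q\approx_{a\,\vec x}r.$$

Applying Lemma 1(b) from left to right shows that $\vec p$ represents at most one tuple. Hence

$$(a^*)^\flat\,\vec p\ \text{ equals }\approx_{a\,\vec t}\text{ if }\vec p\Vdash\vec t,\text{ and is empty if }\vec p\text{ represents nothing.}\tag{$*$}$$

Write $\hat t$ for $\overline t^{\,\flat}$. Equal types have the same erasure, so $t:A$ implies $\hat t:\hat A$. For a context $\Xi$, obtain $\Xi^+$ by inserting $\hat x:\hat A,\ \triangleright\,\hat x\Vdash_Ax$ after each $x:A$.

**Lemma 2.** *If $\Xi\vdash A:\mathsf{type}$, then $\Xi^+\vdash(A^*)^\flat={\approx_A}$. If $\Xi\vdash t:A$, then $\Xi^+\vdash\hat t\Vdash_At$.*

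*Proof.* We use simultaneous induction on the expressions $A$ and $t$. Conversion steps in a typing derivation can be ignored, since they do not change $\Vdash$.

- **Type $o$.** Both relations are equality.
- **Type $a\,\vec t$.** Use the hypothesis for $\vec t$ and $(*)$.
- **Type $\Pi_{x:A}B$.** The left side, applied to $g$ and $h$, says $\forall\hat x,q.\ (A^*)^\flat\hat x\,q\Rightarrow(B^*)^\flat(g\,\hat x)(h\,q)$. By the hypothesis for $A$, the premise says that $\hat x$ and $q$ represent a common $x$. For that $x$, the hypothesis for $B$ turns the conclusion into $g\,\hat x\approx_Bh\,q$. Apply Lemma 1(c).
- **Variables and constants.** Use the assumption in $\Xi^+$ and Lemma 1(a), respectively.
- **Abstraction and application.** These introduce and eliminate the formula that defines $\Vdash$ at a function type.
- **Equality $t=_Au$.** Its image is $\hat t\approx_A\hat u$ by the hypothesis for $A$. Since $\hat t\Vdash t$ and $\hat u\Vdash u$, Lemma 1(b) makes this equivalent to $t=u$.
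- **Implication $\Phi\Rightarrow\Psi$.** We have $\hat\Phi=\Phi$, and $\hat\Psi=\Psi$ under the assumption $\Phi$. So the two implications are equivalent. ∎

*Proof of Theorem 2.* The $\flat$-image of every axiom of $\overline T$ is provable. For a type symbol, $(*)$ gives a PER. For a constant $c:A$, we have $\hat c\approx_A\hat c$, and Lemma 2 applies. For an axiom $\Phi$, Lemma 2 gives $\hat\Phi=\Phi$.

Now apply $\flat$ to the PHOL derivation of $\overline F$. Every inference other than axiom lookup and non-emptiness becomes the same inference of PDHOL. A use of non-emptiness is replaced by substituting $\lambda\vec z.\bot$ for the unused variable. This proves $\hat F$, and Lemma 2 gives $\hat F=F$.

For a relational problem, the induction in Lemma 2 needs its first claim only for relational types. Their function types have predicate codomains, so UC is not used. It remains to treat constants of type $C=\Pi_{\vec x:\vec A}B$ with $\vec A,B$ relational. Their axioms need only that $\approx_C$ implies $(C^*)^\flat$. This follows by induction on the length of $\vec A$ from the "only if" direction of Lemma 1(c). ∎

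### B.3 Polymorphic theories

Let $T$ now be arbitrary. Add to it a type symbol $U:\Pi_\alpha\mathsf{type}$ and a constant $\mathsf{tag}:\Pi_\alpha U\alpha$, so that it has the same type symbols as $\widetilde T$. This is conservative, since replacing $U A$ by $o$ and $\mathsf{tag}\,A$ by $\top$ preserves derivations. The two new symbols are not translated.

The one new ingredient is that PDHOL can quantify over all types with a given erasure. For each closed simple type $\tau$, we define a list $\Delta_\tau$ of term variables and a *generic type* $G_\tau$ over $\Delta_\tau$ with erasure $\tau$. For each type $A$ without type variables, we define its parameters $\delta_A$.

| $\tau$ | $\Delta_\tau$ | $G_\tau$ | $A$ | $\delta_A$ |
|---|---|---|---|---|
| $o$ | empty | $o$ | $o$ | empty |
| $a\,\vec\tau$ | $\Delta_{\vec\tau},\ \vec x:\vec B[G_{\vec\tau}/\vec\alpha]$ | $a\,G_{\vec\tau}\,\vec x$ | $a\,\vec A\,\vec t$ | $\delta_{\vec A},\ \vec t$ |
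| $\sigma\to\rho$ | $\Delta_\sigma,\ \Pi_{x:G_\sigma}\Delta_\rho$ | $\Pi_{x:G_\sigma}G_\rho[\vec y\,x/\vec y]$ | $\Pi_{x:A}B$ | $\delta_A,\ \lambda_{x:A}\delta_B$ |

Lists are concatenated with their variables renamed apart, and $\lambda$ acts componentwise. If $\Delta_\rho$ is $\vec y:\vec C$, then $\Pi_{x:G}\Delta_\rho$ declares $y_i:\Pi_{x:G}C_i[\vec y\,x/\vec y]$.

**Lemma 3.**

- *(a) $\delta_A$ is well-typed for $\Delta_{\overline A}$, and $G_{\overline A}[\delta_A]\equiv A$.*
- *(b) If $A\equiv B$, then $\delta_A=\delta_B$.*
- *(c) $\delta_{G_\tau}$ equals the list of variables of $\Delta_\tau$.*

*Proof.* By construction, $\delta$ commutes with substitution of terms. Prove (a) by induction on $A$. In the atomic case, the hypothesis for $\vec A$ converts the types of $\vec t$ to the required ones. In the function case, $\beta$-reduce $(\lambda_{x:A}\delta_B)\,x$ and use the hypotheses for $A$ and $B$.

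Prove (b) by induction on type equality. The equations for term arguments are premises of the atomic rule, and the function case uses congruence for $\lambda$. Prove (c) by induction on $\tau$, using $\lambda x.\,y_i\,x=y_i$ in the function case. ∎

A binder "$X:\tau$" now means that $\Delta_\tau$ is bound and $X$ stands for $G_\tau$. By Lemma 3(a), it can be instantiated with any type of erasure $\tau$. For atomic $\tau$ and $A$, put

$$\tau^\flat:=\Pi_{X:\tau}\ X\to o,\qquad p\Vdash_Ax\ :=\ p=\{\delta_A,x\}.$$

These clauses extend those of B.1. By Lemma 3(b), equal types still have the same relation $\Vdash$. Lemma 1 holds with the same proof.

Define $[A]:=\{\delta_A,\mathsf{tag}\,A\}$, of type $(U\overline A)^\flat$. By Lemma 3, $[A]=[B]$ is provable in a context exactly when $A\equiv B$ is. Moreover, the equation $[A]=[X]$ has $\delta_A$ as its only solution.

Interpret each closed instance of a PHOL constant as follows. The instance determines the erasures of the bound types.

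$$
\begin{aligned}
\mathsf{bool}^\flat&:=[o]\\
\mathsf{ok}^\flat\,u&:=\exists X.\ u=[X]\\
\mathsf{per}^\flat\,u&:=\textstyle\bigcup\{\approx_X\ \mid X.\ u=[X]\}\\
c^\flat\,\vec u&:=\textstyle\bigcup\{\iota(c\,\vec X)\mid\vec X.\ \vec u=[\vec X]\}\\
(a^\#)^\flat\,\vec u\,\vec p&:=\textstyle\bigcup\{[a\,\vec X\,\vec x]\mid\vec X,\vec x.\ \vec u=[\vec X]\wedge\vec p\Vdash\vec x\}\\
\mathsf{pi}^\flat\,u\,v&:=\textstyle\bigcup\{[Z]\mid Z.\ u=[X]\wedge\forall x,p.\ p\Vdash_Xx\Rightarrow v\,p=[Y]\}
\end{aligned}
$$

In the last line, $X$ and $Y$ are the components of the generic function type $Z=\Pi_{x:X}Y$.

Each condition has at most one solution. For $\mathsf{pi}$, the code $u$ determines $X$, and $v(\iota x)$ determines $Y$ for each $x$. Consequently:

1. $\mathsf{ok}^\flat[A]$ holds, and $\mathsf{per}^\flat[A]={\approx_A}$.
2. $c^\flat[\vec A]\Vdash c\,\vec A$.
3. $(a^\#)^\flat[\vec A]\,\vec p=[a\,\vec A\,\vec t\,]$ if $\vec p\Vdash\vec t$.
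4. $\mathsf{pi}^\flat[A]\,v=[\Pi_{x:A}B]$ if $v\,p=[B]$ whenever $p\Vdash_Ax$.

Consider expressions in a context $\vec\alpha,\Xi$, where $\Xi$ declares no type variables. Fix closed simple types $\vec\tau$ and work under $\vec X:\vec\tau$. On the PDHOL side, read $\vec\alpha$ as $\vec X$. On the PHOL side, let $\flat$ first instantiate $\vec\alpha$ with $\vec\tau$ and send $\vec\alpha^\#$ to $[\vec X]$.

**Lemma 4.** *In $\Xi^+$, every well-formed type satisfies $\ulcorner A\urcorner^\flat=[A]$, and every $t:A$ satisfies $\widetilde t^{\,\flat}\Vdash_At$.*

*Proof.* Use the induction of Lemma 2. The cases $o$ and $\alpha$ hold by definition, and the other two type cases are facts 3 and 4. Constants are fact 2. By fact 1, the image of $\sim_A$ is $\approx_A$, so the equality case is as before. The remaining term cases are unchanged. ∎

*Proof of Theorem 4.* We check the images of all closed instances of the axioms of $\widetilde T$. A guard $\mathsf{ok}^\flat u$ lets us assume $u=[X]$.

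Axioms (C1) and (C2) follow from fact 1. The axioms for constants and the translated axioms of $T$ follow from Lemma 4 and fact 1, as in B.2.

For (Ca), read the premises from left to right using Lemma 4 and fact 1. They yield one tuple $\vec x$ represented by both argument lists. By fact 3, both codes equal $[a\,\vec X\,\vec x]$.

For (C3), let $u=[X]$ and $x:X$. For every $p\Vdash x$, the premise gives

$$v\,p=w(\iota x)=v(\iota x)=w\,p.$$

It also says that $v(\iota x)=[Y]$ for some $Y$, whose parameters are unique. Apply UC to these parameters one after another. They become functions of $x$, which gives a type $B$ over $x:X$ with $v(\iota x)=[B]$. By fact 4,

$$\mathsf{pi}^\flat u\,v=\mathsf{pi}^\flat u\,w=[\Pi_{x:X}B].$$

By fact 1, this code satisfies $\mathsf{ok}^\flat$, and the required equation for $\mathsf{per}$ is Lemma 1(c).

As in B.2, $\flat$ now turns the PHOL derivation into a derivation of $\widetilde F^{\,\flat}$. Any instances of AC become instances of AC. Lemma 4 gives $\widetilde F^{\,\flat}=F$, and eliminating $U$ and $\mathsf{tag}$ completes the proof. ∎
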